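\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Initialize:}}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cR}{\mathcal{R}}\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Range}{Range}\DeclareMathOperator{\Span}{span}
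\DeclareMathOperator{\Solve}{Solve}
\newtheorem{thm}{Theorem}\newtheorem{lem}[thm]{Lemma}\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}\newtheorem{rem}{Remark}

\begin{document}
\title{Optimal Acceleration of Inexact Randomized Iterative Methods\\
with a Fixed Number of Inner Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sketch-and-project methods whose subproblems are solved by $r$ steps of an inner method with linear rate $\theta<1$. Loizou and Richt\'arik proved the rate $1-(1-\theta^r)\mu$, where $\mu$ is the smallest nonzero eigenvalue of the expected projection. Later work reached the accelerated rate $1-\Omega(\sqrt{\mu/\nu})$, where $1\le\nu\le1/\mu$ is a second moment parameter, by letting $r$ grow like $\log(1/\mu)$. We give a method with rate $1-\Omega\big((1-\theta^r)\sqrt{\mu/\nu}\big)$ for every $r\ge1$, every sketch distribution satisfying exactness, and every such inner method, however biased or nonlinear. This removes the logarithm from the total inner work and is optimal among span methods. The method revisits old sketches with geometrically decaying probabilities and feeds their unsolved residuals back to the inner solver. Revisiting is necessary: for fixed $r$ and $\theta$, methods that draw a fresh sketch in each iteration need $\Omega(1/\mu)$ iterations in the worst case, even when $\nu\le3$. We also show that, in dimension $n$, one pool of $O(\nu\log n)$ sketches supports the accelerated rate to any accuracy.
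\end{abstract}

\noindent\textbf{Keywords} Inexact methods $\cdot$ Sketch-and-project $\cdot$ Acceleration $\cdot$ Error feedback $\cdot$ Randomized block Kaczmarz $\cdot$ Lower bounds

\noindent\textbf{Mathematical Subject Classifications} 65F10 $\cdot$ 68Q25 $\cdot$ 68W20 $\cdot$ 90C20

\section{Introduction}
Randomized block methods solve a large linear system through a sequence of smaller ones. There are two standard ways to speed them up. Inexact solves make each iteration cheaper, and Nesterov acceleration makes the iterations fewer. The two are hard to combine, because momentum amplifies the errors of the inner solver. Existing analyses therefore ask for more accurate inner solves as the problem becomes more ill conditioned. This paper shows that the extra accuracy is needed when every sketch is used only once, and that it is not needed when sketches are reused.

\subsection{The Setting}
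\paragraph{Best Approximation Problem:}
Let $\bA x=b$ be a consistent system with $0\ne\bA\in\R^{m\times n}$, and let $\bB$ be positive definite. Given $x_0\in\R^n$, we seek
\[
x_*=\arg\min\{\|x-x_0\|_\bB:\ \bA x=b\}.
\]
The sketch-and-project method \cite{GR,RT} draws a matrix $\bS$ with $m$ rows from a distribution $\cD$. It moves from $x$ to $x+\bB^{-1}\bA^\top\bS\lambda$, where $\lambda$ solves the subproblem
\begin{equation}\label{eq:sub}
\bM\lambda=d,\qquad \bM:=\bS^\top\bA\bB^{-1}\bA^\top\bS,\qquad d:=\bS^\top(b-\bA x).
\end{equation}
Define
\[
\bG:=\bB^{-1/2}\bA^\top\bS,\qquad \bP:=\bG\bM^\dagger\bG^\top,\qquad
\bW:=\E[\bP],\qquad \cR:=\Range(\bB^{-1/2}\bA^\top).
\]
The usual \emph{exactness} assumption says that $\Range(\bW)=\cR$. Convergence is described by numbers $\mu,\nu$ satisfying
\begin{equation}\label{eq:munu}
0<\mu\le\lambda_{\min}^+(\bW),\qquad \E[\bP\bW^\dagger\bP]\preceq\nu\bW .
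\end{equation}
Their best values obey $1\le\nu\le1/\mu$. With exact solves, the basic method has rate $1-\mu$ and its accelerated version has rate $1-\sqrt{\mu/\nu}$ \cite[Lemma 2 and Theorem 3]{GHRS}.

\paragraph{Inexact Basic Method:}
Loizou and Richt\'arik \cite{LR} replace the solution of \eqref{eq:sub} by the $r$-th iterate $\lambda^r$ of an inner method that starts at zero and satisfies
\begin{equation}\label{eq:inner}
\E\big[\|\lambda^r-\bM^\dagger d\|_\bM^2\big]\le\theta^r\,\|\bM^\dagger d\|_\bM^2,
\qquad\theta\in(0,1).
\end{equation}
They call the resulting method iBasic. Their main theorem \cite[Theorem 7]{LR} gives, for every $r\ge1$,
\begin{equation}\label{eq:LR}
\E\big[\|x_k-x_*\|_\bB^2\big]\le\big[1-(1-\theta^r)\mu\big]^k\,\|x_0-x_*\|_\bB^2 .
\end{equation}

\paragraph{Inexact Accelerated Methods:}
Derezi\'nski, LeJeune, Needell and Rebrova \cite{DLNR} extended the accelerated analysis to inexact solves. The best general result we know is due to Derezi\'nski, Needell, Rebrova and Yang \cite[Lemma 2.3]{DNRY}. It gives the rate $1-\frac12\sqrt{\mu/\nu}$ when the error of each projection is at most $\mu/4$ times the current distance to $x_*$. To certify this from a relative error bound like \eqref{eq:inner} one takes $\theta^{r/2}\le\mu/4$. Thus $r$ is of order $\log(4/\mu)/\log(1/\theta)$.

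\subsection{Contributions}
We introduce a method, iReplay, that calls the inner solver twice per iteration. Under exactness and \eqref{eq:inner}, it satisfies, for every $r\ge1$,
\begin{equation}\label{eq:new}
\E\big[\|x_k-x_*\|_\bB^2\big]\le
8\exp\Big(-\frac{1-\theta^r}{12}\sqrt{\frac{\mu}{\nu}}\;k\Big)\,\|x_0-x_*\|_\bB^2 .
\end{equation}
Up to absolute constants, this replaces $\mu$ in \eqref{eq:LR} by $\sqrt{\mu/\nu}\in[\mu,\sqrt\mu]$ and keeps the same dependence on the inner solver. Compared with \cite{DLNR,DNRY}, the inner accuracy no longer depends on the problem, and the bound on the total inner work drops by a factor of order $\log(1/\mu)$.

Section~\ref{sec:method} describes the method and related work. Section~\ref{sec:general} analyzes it for an abstract inner solver and shows that $O(\nu\log n)$ sketches suffice for the whole run. Section~\ref{sec:structured} contains the main result \eqref{eq:new} and two lower bounds. The first shows that neither iBasic nor any other method using fresh sketches can achieve \eqref{eq:new}. The second shows that the exponent in \eqref{eq:new} is optimal up to an absolute constant. Section~\ref{sec:dual} treats the dual problem. Table~\ref{tab} compares the guarantees.

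\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Inner steps & Sketches drawn & Reference\\
\hline\hline
iBasic & $\frac1{1-\theta}\cdot\frac1\mu$ & $1/\mu$ & \cite{LR}\\
\hline
Accelerated, fresh sketches & $\frac1{1-\theta}\sqrt{\nu/\mu}\,\log(4/\mu)$ & $\sqrt{\nu/\mu}$ & \cite{DLNR,DNRY}\\
\hline
iReplay & $\frac1{1-\theta}\sqrt{\nu/\mu}$ & $\nu\log(2+\frac1{\mu\nu})$ & Corollary~\ref{cor:cost}\\
\hline
iReplay, fixed pool & $\frac1{1-\theta}\sqrt{\nu/\mu}$ & $\nu\log(2n)$ for the whole run & Theorem~\ref{thm:pool}\\
\hline
Lower bound, span methods & $\frac1{1-\theta}\sqrt{\nu/\mu}$ & & Theorem~\ref{thm:span}\\
\hline
\end{tabular}
\caption{\small Cost, up to absolute constants, of dividing the mean squared error by four, for a general distribution $\cD$ and $\theta\in[1/2,1)$.}
\label{tab}
\end{table}

\subsection{Notation}
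For positive semidefinite $\bM$ we write $\langle u,w\rangle_\bM=u^\top\bM w$ and $\|u\|_\bM^2=u^\top\bM u$. Norms without a subscript are Euclidean. The symbol $\dagger$ denotes the pseudoinverse, $\preceq$ the semidefinite order, and $\lambda^+_{\min}$ the smallest nonzero eigenvalue. The matrices $\bM_i,\bG_i,\bP_i$ belong to the sketch $\bS_i$. Logarithms are natural, and $[J]=\{1,\dots,J\}$.

\section{Inexact Update Rules}\label{sec:method}
\subsection{Inner Errors and Momentum}
The standard accelerated analysis measures the momentum sequence in the $\bW^\dagger$-norm. The inner solver controls its error only in the norm of \eqref{eq:inner}. Passing from one squared norm to the other can cost a factor $1/\mu$.

We avoid this conversion by using a different potential. Consider an infinite sequence $\bS_1,\bS_2,\dots$ of independent sketches. We will write $x_*-x_0$ as a sum of terms, one for each sketch, whose sizes decay geometrically on the scale $\nu$ (Lemma~\ref{lem:rep}). The method selects the $i$-th sketch with a probability that decays on the same scale:
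\begin{equation}\label{eq:p}
p_i:=\alpha(1-\alpha)^{i-1}\quad(i\ge1),\qquad \alpha:=\frac1{4\nu}.
\end{equation}
Progress can then be measured sketch by sketch in the $\bM_i$-norms, which are the norms that the inner solver controls. To handle the bias of the solver, each sketch keeps the residual of its last momentum solve. This residual is added to the right hand side at the next visit.

\subsection{The Inexact Replay Method}
Let $\Solve(\bS,d)$ be the output of the inner solver on the system $\bM\lambda=d$. Let $q\in(0,1)$ bound its relative error, so that $q=\theta^{r/2}$ under \eqref{eq:inner}.

\begin{algorithm}[H]
\caption{One epoch of the Inexact Replay Method (iReplay)}\label{alg}
\begin{algorithmic}[1]
\Require Starting point $x_0$, distribution $\cD$, matrix $\bB$, parameters $\nu\ge1$ and $q\in(0,1)$, length $K$.
\Ensure $v_0=x_0$; no sketch is stored.
\For{$k=0,1,\dots,K-1$}
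\State $z_k=(k\,x_k+v_k)/(k+1)$
\State Draw an index $i=i_k$ from \eqref{eq:p}, independently of the past.
\State If $i$ is new, draw and store $\bS_i\sim\cD$, and set $c_i=0$.
\State $d_k=\bS_i^\top(b-\bA z_k)$ \ and \ $d_k'=c_i+(1-q)^2(k+1)\,p_i\,d_k$
\State $\lambda_k=\Solve(\bS_i,d_k)$ \ and \ $\lambda_k'=\Solve(\bS_i,d_k')$
\State $x_{k+1}=z_k+\bB^{-1}\bA^\top\bS_i\lambda_k$
\State $v_{k+1}=v_k+\bB^{-1}\bA^\top\bS_i\lambda_k'$
\State $c_i\gets d_k'-\bM_i\lambda_k'$
\EndFor
\State \Return $x_K$
\end{algorithmic}
\end{algorithm}

The full method runs consecutive epochs of length
\begin{equation}\label{eq:K}
K:=\Big\lceil\frac{11}{1-q}\sqrt{\frac\nu\mu}\,\Big\rceil .
\end{equation}
Each epoch starts from the output of the previous one and draws its own sketches. For the full method, $x_k$ denotes the iterate after $k$ iterations in total.

Besides the two solver calls, an iteration needs one sketched residual, one product with $\bM_i$, two products with $\bB^{-1}\bA^\top\bS_i$, and a few vector operations. Consistency gives $d_k\in\Range(\bS_i^\top\bA)=\Range(\bM_i)$. By induction $c_i$ and $d_k'$ also lie in $\Range(\bM_i)$, so all inner systems are consistent.

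\subsection{Special Cases}
Let $\bS=\bI_{:C}$ consist of the columns of the identity indexed by a random set $C$. The choice $\bB=\bI$ gives an accelerated inexact block Kaczmarz method. For positive definite $\bA$, the choice $\bB=\bA$ gives accelerated inexact block coordinate descent. In both cases a stored sketch consists of the set $C$ and one vector of length $|C|$.

\subsection{Other Related Work}
Accelerated sketch-and-project with exact solves is analyzed in \cite{Tu,GHRS}, and inexact block coordinate descent without acceleration in \cite{TRG}. Sketches are reused in Kaczmarz++ \cite{DNRY} in order to save factorizations. That method samples uniformly from a fixed pool of blocks, whose size is analyzed after randomized Hadamard preprocessing. Theorem~\ref{thm:pool} takes the idea of a pool from there and applies it to arbitrary distributions.

Several of our tools come from elsewhere. Weighting block $i$ by $p_i^{-2}$ is the device behind accelerated coordinate descent with nonuniform sampling \cite{QR,AQRY,NS}. Storing residuals is the error feedback mechanism of compressed optimization \cite{Seide,SCJ}, which is combined with acceleration in \cite{QRZ,GRRS}. The construction in Lemma~\ref{lem:rep} is in the spirit of the golfing scheme of Gross \cite{Gross}. Our contribution is the geometric sampling of an independent sequence of sketches, together with its analysis. It makes these tools apply to any $\cD$, with $\nu$ in place of the number of blocks.

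For accelerated proximal point methods, a similar logarithm is removed in \cite{RECAPP} by multilevel Monte Carlo. Lower bounds for gradient methods with relative errors appear in \cite{VG}. Theorem~\ref{thm:span} is a direct adaptation of the chain constructions of \cite{Nes,LZ}, included to show that our rate is tight.

\section{Convergence Results Under General Assumptions}\label{sec:general}
\subsection{Assumptions}
\begin{assumption}\label{as:solver}
The output $\lambda=\Solve(\bS,d)$ is a function of the input, of earlier calls, and of fresh random bits that are independent of everything else. For some $q\in(0,1)$, every history and every $d\in\Range(\bM)$, the expectation over these bits satisfies
\[
\E\big[\|\lambda-\bM^\dagger d\|_\bM^2\big]\le q^2\|\bM^\dagger d\|_\bM^2 .
\]
\end{assumption}

Every $d\in\Range(\bM)$ equals $\bS^\top(b-\bA x)$ for some $x$. So Assumption~\ref{as:solver} is the hypothesis \eqref{eq:inner} of \cite{LR}, at an arbitrary current point, with $q^2=\theta^r$.

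\begin{assumption}\label{as:dist}
There is a measurable rule that assigns to each sketch a symmetric matrix $\bQ$ with $0\preceq\bQ\preceq\bP$, such that $\bV:=\E[\bQ]$ satisfies, for some $\mu>0$ and $\nu\ge1$,
\[
\Range(\bV)=\cR,\qquad\lambda^+_{\min}(\bV)\ge\mu,\qquad\E[\bQ\bV^\dagger\bQ]\preceq\nu\bV .
\]
\end{assumption}

Exactness and \eqref{eq:munu} give Assumption~\ref{as:dist} with $\bQ=\bP$. Other choices of $\bQ$ are needed only for Theorem~\ref{thm:pool}. The algorithm never uses $\bQ$ or $\bV$.

\subsection{Convergence Results}
We begin with the behavior of a single epoch.

\begin{thm}\label{thm:epoch}
Let Assumptions~\ref{as:solver} and~\ref{as:dist} hold. For $1\le k\le K$, the iterates of Algorithm~\ref{alg} satisfy
\[
\E\big[\|x_k-x_*\|_\bB^2\big]\le
\min\Big\{1,\ \frac{16\,\nu}{\mu\,(1-q)^2k^2}\Big\}\,\|x_0-x_*\|_\bB^2 .
\]
The expected number of sketches drawn is at most $1+4\nu+4\nu\log\big(1+\frac K{4\nu}\big)$.
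\end{thm}
\begin{proof}
See Appendix~\ref{app:epoch}.
\end{proof}

\begin{rem}
The proof of the bound by $1$ does not use Assumption~\ref{as:dist}. Thus an epoch run with wrong guesses for $\mu$ and $\nu$ cannot increase the mean squared error.
\end{rem}

Forming a sketch and its preconditioner can cost much more than using it. The next result shows that this work can be done once, on a number of sketches that does not depend on $\mu$, $q$ or the target accuracy.

\begin{thm}\label{thm:pool}
Let $\cD$ satisfy Assumption~\ref{as:dist} with parameters $(\mu,\nu)$, and let $\beta\in(0,1)$. Draw a pool of $N\ge24\nu\log(n/\beta)$ independent sketches from $\cD$. With probability at least $1-\beta$, the uniform distribution on the pool satisfies Assumption~\ref{as:dist} with parameters $(\mu/2,2\nu)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:pool}.
\end{proof}

On this event, line 4 of Algorithm~\ref{alg} may draw from the pool in every epoch. Conditionally on the pool, our convergence bounds then hold with $\sqrt{\nu/\mu}$ doubled, for all $x_0$ and all $b\in\Range(\bA)$. The order $\nu\log n$ cannot be improved for independently drawn pools in general. Indeed, if $\bA=\bB=\bI$ and $\bS$ is a uniformly random coordinate vector, then $\nu=n$ and the pool must contain all $n$ coordinates.

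\section{iReplay with a Linearly Convergent Inner Solver}\label{sec:structured}
\subsection{Complexity Results}
We can now state the main result.

\begin{thm}\label{thm:main}
Assume exactness and \eqref{eq:munu}, or more generally Assumption~\ref{as:dist}. Fix any $r\ge1$, and let $\Solve$ perform $r$ steps of an inner method, so that Assumption~\ref{as:solver} holds with $q=\theta^{r/2}$. Then iReplay with epoch length \eqref{eq:K} satisfies, for all $k\ge0$,
\[
\E\big[\|x_k-x_*\|_\bB^2\big]\le e^{-2\lfloor k/K\rfloor}\|x_0-x_*\|_\bB^2
\le8\exp\Big(-\frac{1-\theta^r}{12}\sqrt{\frac\mu\nu}\;k\Big)\|x_0-x_*\|_\bB^2 .
\]
\end{thm}
\begin{proof}
All iterates lie in $x_0+\Range(\bB^{-1}\bA^\top)$, so they all have the same projection $x_*$ onto the solution set. Apply Theorem~\ref{thm:epoch} to each epoch, conditionally on the earlier ones. A complete epoch multiplies the mean squared error by at most $16/121<e^{-2}$, and a partial epoch by at most $1$. This proves the first inequality.

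Since $\nu/\mu\ge1$ and $1-q\ge(1-q^2)/2$, we have
\[
K\le\frac{12}{1-q}\sqrt{\frac\nu\mu}\le\frac{24}{1-\theta^r}\sqrt{\frac\nu\mu}.
\]
The second inequality follows from $e^{-2\lfloor k/K\rfloor}\le e^2e^{-2k/K}$ and $e^2<8$.
\end{proof}

\begin{cor}\label{cor:cost}
Let $\varepsilon\in(0,1/2]$ and $1\le r\le\lceil1/(1-\theta)\rceil$. Then iReplay reduces the mean squared error by the factor $\varepsilon$ with a total of
\[
O\Big(\frac1{1-\theta}\sqrt{\frac\nu\mu}\,\log\frac1\varepsilon\Big)
\]
inner steps. For $r=\lceil1/(1-\theta)\rceil$, an epoch has $O(\sqrt{\nu/\mu})$ iterations and draws $O\big(\nu\log(2+\frac1{\mu\nu})\big)$ sketches in expectation.
\end{cor}
\begin{proof}
We need $\lceil\frac12\log\frac1\varepsilon\rceil$ epochs of $2rK$ inner steps each. Since $r(1-\theta)\le2$, we have $1-\theta^r\ge1-e^{-r(1-\theta)}\ge r(1-\theta)/3$. Now use the bound on $K$ above and the sketch count in Theorem~\ref{thm:epoch}.
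\end{proof}

\begin{rem}
The uniform bound $\theta$ can be dropped if the inner rate $\rho_\bS<1$ of each sketch is known. Running $\lceil1/(1-\rho_\bS)\rceil$ inner steps gives $q=e^{-1/2}$. Each $\bS_{i_k}$ has law $\cD$, so the expected inner work is that of Corollary~\ref{cor:cost} with $\E[1/(1-\rho_\bS)]$ in place of $1/(1-\theta)$.
\end{rem}

\begin{rem}
The proofs of the upper bounds use only $\bG^\top\bG\preceq\bM$ and $\bP=\bG\bM^\dagger\bG^\top$. They therefore also cover the regularized projections of \cite{DNRY}, for which $\bM=\bG^\top\bG+\eta\bI$.
\end{rem}

\paragraph{Conjugate gradients as the inner solver:}
Suppose that every $\bM$ is positive definite with condition number at most $\kappa$. After $r$ steps from zero, conjugate gradients has relative error at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^r$ in the $\bM$-norm \cite{Saad}. Hence $r=\lceil\sqrt\kappa\rceil$ gives Assumption~\ref{as:solver} with $q=1/3$. The total number of conjugate gradient steps is then $O(\sqrt{\kappa\nu/\mu}\,\log(1/\varepsilon))$.

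\subsection{Fresh Sketches Do Not Allow Acceleration}
If a solver call with sketch $\bS$ returns $\lambda$, we call $h=\bB^{-1}\bA^\top\bS\lambda$ its \emph{direction}. A method is \emph{single-pass with $s$ calls} if it has the following two properties.
\begin{itemize}
\item In each iteration it draws a fresh independent $\bS\sim\cD$. It then calls the solver at most $s$ times, all with this sketch, on any right hand sides in $\Range(\bM)$.
\item Its output $x_k$ after $k$ iterations lies in $x_0$ plus the span of the directions obtained so far.
\end{itemize}
There is no limit on memory or on the choice of coefficients. With $s=1$, this class contains iBasic, its momentum variants, and the accelerated methods of \cite{DLNR,DNRY} run on independent draws from $\cD$.

\begin{thm}\label{thm:fresh}
Let $\mu\in(0,1/2]$, $q\in(0,1)$, and let $s\ge1$ be an integer. There are a system and a distribution $\cD$ satisfying exactness and \eqref{eq:munu} with $\lambda^+_{\min}(\bW)=\mu$ and $\nu=3$, and a deterministic solver satisfying Assumption~\ref{as:solver}, such that every single-pass method with $s$ calls has
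\[
\E\big[\|x_k-x_*\|_\bB^2\big]\ge\Big(1-\big(6/q^2\big)^{s}\mu k\Big)\|x_0-x_*\|_\bB^2
\qquad\text{for all }k\ge0 .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:fresh}.
\end{proof}

\begin{rem}
Put $q^2=\theta^r$. On this instance, a single-pass method needs at least $(\theta^r/6)^s/(2\mu)$ iterations to halve the mean squared error. For fixed $r,s,\theta$ this is $\Omega(1/\mu)$, while iReplay needs $O(1/\sqrt\mu)$. So the dependence on $\mu$ in \eqref{eq:LR} is optimal in the single-pass class. Also, if $s=1$ and $C/\sqrt\mu$ iterations suffice, then $\theta^r\le12C\sqrt\mu$. Thus the logarithmic growth of $r$ in \cite{DLNR,DNRY} is necessary for general distributions and solvers.
\end{rem}

\subsection{Optimality of the Rate}
We now allow arbitrary reuse of sketches. In its $t$-th call, a \emph{span method} adaptively chooses any $\bS$ in the support of $\cD$ and any right hand side in
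\[
\bS^\top\Span\{b-\bA x_0,\ \bA h_1,\dots,\bA h_{t-1}\},
\]
where $h_1,h_2,\dots$ are the directions of its calls. Its output after $N$ calls lies in $x_0+\Span\{h_1,\dots,h_N\}$. Both iBasic and iReplay are span methods. For iReplay, note that $\bM_i\lambda_k'=\bS_i^\top\bA h$, where $h$ is the direction of that call.

\begin{thm}\label{thm:span}
Let $\nu\ge2$, $0<\mu\le1/(8\nu)$, $q\in(0,1)$ and $N\ge1$. There are a system and a distribution satisfying exactness and \eqref{eq:munu}, and a randomized solver satisfying Assumption~\ref{as:solver}, such that the output $x$ of every span method after $N$ calls has
\[
\E\big[\|x-x_*\|_\bB^2\big]\ge\frac12\exp\Big(-12(1-q^2)\sqrt{\frac\mu\nu}\;N\Big)\|x_0-x_*\|_\bB^2 .
\]
For each $\theta\in(0,1)$ there is also an inner method satisfying \eqref{eq:inner} for which the bound holds with $1-\theta$ in place of $1-q^2$ and with $N$ counting inner steps, however these are divided among the calls.
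\end{thm}
\begin{proof}
See Appendix~\ref{app:span}.
\end{proof}

In this range of parameters, Theorem~\ref{thm:main} and the inner work in Corollary~\ref{cor:cost} (for $\varepsilon\le1/4$) are therefore optimal among span methods, up to absolute constants. Both lower bounds concern the worst solver allowed by the hypothesis. They do not exclude better rates for a particular solver.

\section{Inexact Dual Method}\label{sec:dual}
The dual of the best approximation problem is to maximize
\[
D(y)=(b-\bA x_0)^\top y-\tfrac12\|\bA^\top y\|_{\bB^{-1}}^2 .
\]
With $x(y)=x_0+\bB^{-1}\bA^\top y$, any maximizer $y_*$ satisfies $D(y_*)-D(y)=\frac12\|x(y)-x_*\|_\bB^2$ for all $y$ \cite{GRdual}.

To obtain dual iterates, start from $y_0=0$ and set $y_0'=y_0$ at the start of each epoch. Within an epoch, update
\[
y_{k+1}=\frac{k\,y_k+y_k'}{k+1}+\bS_{i_k}\lambda_k,\qquad y_{k+1}'=y_k'+\bS_{i_k}\lambda_k',
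\]
and pass $y_K$ to the next epoch.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, after $k$ iterations in total,
\[
\E[D(y_*)-D(y_k)]\le8\exp\Big(-\frac{1-\theta^r}{12}\sqrt{\frac\mu\nu}\;k\Big)\,[D(y_*)-D(0)] .
\]
\end{cor}
\begin{proof}
The map $x(\cdot)$ is affine, so induction gives $x(y_k)=x_k$ and $x(y_k')=v_k$. Combine Theorem~\ref{thm:main} with the identity above.
\end{proof}

\section{Conclusion}
Any fixed number of steps of a linearly convergent inner solver is enough for accelerated sketch-and-project. Inexactness costs only the factor $1-\theta^r$ that already appears without acceleration. This is impossible with fresh sketches, and becomes possible once sketches are revisited.

Unlike iBasic, the new method stores sketches and needs bounds on $\mu$, $\nu$ and $q$. We have not optimized its constants, and \eqref{eq:LR} remains the better bound when $\nu$ is close to $1/\mu$. Adaptive parameter selection and a numerical study are left for future work.

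\appendix
\section{Technical Preliminaries}
Replacing $\bA$ by $\bA\bB^{-1/2}$ and each point $x$ by $\bB^{1/2}x$ leaves $\bM$, $\bG$, $\bP$ and all inner systems unchanged. We therefore take $\bB=\bI$ from now on. Then $\bG_i=\bA^\top\bS_i$ and $x_*-x_0\in\cR$. From $\bG_i^\top\bG_i\preceq\bM_i$ we get
\begin{equation}\label{eq:basic}
\|\bG_iu\|\le\|u\|_{\bM_i},\qquad\bG_i\bM_i^\dagger\bM_i=\bG_i,\qquad\bP_i\preceq\bI .
\end{equation}
We regard the whole independent sequence $\bS_1,\bS_2,\dots$ of an epoch as drawn in advance. This does not change the law of the iterates.

\begin{lem}\label{lem:order}
If $0\preceq\bF\preceq\bH$, then $\bH\bH^\dagger\bF=\bF$ and $\bF\bH^\dagger\bF\preceq\bF$.
\end{lem}
\begin{proof}
The null space of $\bH$ is contained in that of $\bF$, which gives the identity. The matrix $\bX=(\bH^\dagger)^{1/2}\bF(\bH^\dagger)^{1/2}$ satisfies $0\preceq\bX\preceq\bI$, so $\bX^2\preceq\bX$. Multiply on both sides by $\bH^{1/2}$.
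\end{proof}

\begin{lem}[Geometric representation]\label{lem:rep}
Let Assumption~\ref{as:dist} hold and fix $h\in\cR$. There are random vectors $u_i$, each a function of $\bS_1,\dots,\bS_i$, such that
\[
h=\sum_{i\ge1}\bG_iu_i\quad\text{almost surely},\qquad
\E\Big[\sum_{i\ge1}p_i^{-2}\|u_i\|_{\bM_i}^2\Big]\le16\nu\|h\|_{\bV^\dagger}^2 .
\]
\end{lem}
\begin{proof}
Set $h_1=h$ and
\[
h_{i+1}=h_i-\frac1{2\nu}\bQ_i\bV^\dagger h_i,\qquad
u_i=\frac1{2\nu}\bM_i^\dagger\bG_i^\top\bP_i^\dagger\bQ_i\bV^\dagger h_i .
\]
Lemma~\ref{lem:order}, applied to $\bQ_i\preceq\bP_i$, gives $\bG_iu_i=h_i-h_{i+1}$ and
\[
\|u_i\|_{\bM_i}^2=\frac1{4\nu^2}h_i^\top\bV^\dagger\bQ_i\bP_i^\dagger\bQ_i\bV^\dagger h_i
\le\frac1{4\nu^2}h_i^\top\bV^\dagger\bQ_i\bV^\dagger h_i .
\]
Let $a_i=\E\|h_i\|^2_{\bV^\dagger}$, and recall that $\alpha=1/(4\nu)$. Since $\bQ_i$ is independent of $h_i$, we obtain $\E\|u_i\|_{\bM_i}^2\le4\alpha^2a_i$. Next,
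\[
\|h_{i+1}\|_{\bV^\dagger}^2=\|h_i\|_{\bV^\dagger}^2-\frac1\nu h_i^\top\bV^\dagger\bQ_i\bV^\dagger h_i
+\frac1{4\nu^2}h_i^\top\bV^\dagger\bQ_i\bV^\dagger\bQ_i\bV^\dagger h_i .
\]
By Assumption~\ref{as:dist},
\[
a_{i+1}\le\Big(1-\frac1\nu+\frac1{4\nu}\Big)a_i=(1-3\alpha)a_i\le(1-\alpha)^3a_i .
\]
In particular $\sum_ia_i<\infty$. All $h_i$ lie in $\cR=\Range(\bV)$, so $h_i\to0$ almost surely, and the series telescopes to $h$. Finally,
\[
\sum_{i\ge1}\frac{\E\|u_i\|_{\bM_i}^2}{p_i^2}
\le\sum_{i\ge1}\frac{4\alpha^2(1-\alpha)^{3(i-1)}a_1}{\alpha^2(1-\alpha)^{2(i-1)}}
=\frac{4a_1}\alpha=16\nu a_1 .\qedhere
\]
\end{proof}

\begin{lem}[Convergence for a fixed sequence]\label{lem:pot}
Let Assumption~\ref{as:solver} hold and fix $\bS_1,\bS_2,\dots$. Suppose that
\[
x_*-x_0=\xi+\sum_{i\ge1}\bG_iu_i,\qquad U:=\sum_{i\ge1}p_i^{-2}\|u_i\|_{\bM_i}^2<\infty .
\]
Then, with the expectation taken over the indices and the solver, Algorithm~\ref{alg} satisfies
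\[
\big(\E\|x_k-x_*\|^2\big)^{1/2}\le\|\xi\|+\frac{\sqrt U}{(1-q)k},\qquad1\le k\le K .
\]
\end{lem}
\begin{proof}
\emph{Step 1: auxiliary sequences.} Let $\gamma_k=(1-q)^2(k+1)$. At iteration $k$ define, for every $i\ge1$,
\[
g_i=\bM_i^\dagger\bG_i^\top(x_*-z_k),\qquad\Delta_i=\gamma_kp_ig_i,\qquad
\Gamma=\sum_ip_i\|g_i\|_{\bM_i}^2 .
\]
By \eqref{eq:basic}, we have $\|g_i\|_{\bM_i}\le\|x_*-z_k\|$ and
\begin{equation}\label{eq:adj}
\langle g_i,u\rangle_{\bM_i}=\langle x_*-z_k,\bG_iu\rangle\qquad\text{for all }u .
\end{equation}
Let $w_i^k=\bM_i^\dagger c_i$, where $c_i$ is taken at the start of iteration $k$ and is zero for unvisited indices. Let $u_i^0=u_i$. Define $u_i^{k+1}=u_i^k-\Delta_i$ for $i=i_k$, and $u_i^{k+1}=u_i^k$ otherwise. Only finitely many indices have been visited, and $\sum_i\|u_i\|_{\bM_i}\le\sqrt U$. Hence all series below converge absolutely.

For $i=i_k$, the exact solutions of the two inner systems are $\bM_i^\dagger d_k=g_i$ and $\bM_i^\dagger d_k'=w_i^k+\Delta_i$. Line 9 gives
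\begin{equation}\label{eq:w}
w_i^{k+1}=w_i^k+\Delta_i-\bM_i^\dagger\bM_i\lambda_k' .
\end{equation}
Thus $\bG_i(u_i^k+w_i^k)$ changes by $-\bG_i\lambda_k'=v_k-v_{k+1}$. By induction,
\begin{equation}\label{eq:inv}
x_*-v_k-\xi=\sum_i\bG_i(u_i^k+w_i^k).
\end{equation}
Let $\E_k$ denote expectation conditional on everything before iteration $k$.

\emph{Step 2: the first solve.} For $i=i_k$, relations \eqref{eq:basic} and \eqref{eq:adj} give
\begin{align*}
\|x_{k+1}-x_*\|^2&\le\|z_k-x_*\|^2-2\langle g_i,\lambda_k\rangle_{\bM_i}+\|\lambda_k\|_{\bM_i}^2\\
&=\|z_k-x_*\|^2-\|g_i\|_{\bM_i}^2+\|\lambda_k-g_i\|_{\bM_i}^2 .
\end{align*}
By Assumption~\ref{as:solver},
\begin{equation}\label{eq:descent}
\E_k\|x_{k+1}-x_*\|^2\le\|z_k-x_*\|^2-(1-q^2)\Gamma .
\end{equation}

\emph{Step 3: the second solve.} Define
\[
\Psi_k=\sum_ip_i^{-2}\Big(\|u_i^k\|_{\bM_i}^2+\frac1q\|w_i^k\|_{\bM_i}^2\Big).
\]
Suppose that $i_k=i$, and abbreviate $u=u_i^k$, $w=w_i^k$, $\Delta=\Delta_i$, $\bM=\bM_i$. By \eqref{eq:w} and Assumption~\ref{as:solver}, the expectation of $\|w_i^{k+1}\|_\bM^2$ is at most $q^2\|w+\Delta\|_\bM^2$. So the expected change of the $i$-th bracket in $\Psi_k$ is at most
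\begin{align*}
&-2\langle\Delta,u\rangle_\bM+\|\Delta\|_\bM^2+q\|w+\Delta\|_\bM^2-\frac1q\|w\|_\bM^2\\
&\qquad=-2\langle\Delta,u+w\rangle_\bM+(1+q)\Big(\|w+\Delta\|_\bM^2-\frac1q\|w\|_\bM^2\Big)\\
&\qquad\le-2\langle\Delta,u+w\rangle_\bM+\frac{1+q}{1-q}\|\Delta\|_\bM^2 .
\end{align*}
The last line uses the convexity bound $\|w+\Delta\|_\bM^2\le\frac1q\|w\|_\bM^2+\frac1{1-q}\|\Delta\|_\bM^2$. Multiply by the weight $p_i^{-2}$ and the probability $p_i$, and sum over $i$. With \eqref{eq:adj} and \eqref{eq:inv} we obtain
\begin{equation}\label{eq:psi}
\E_k\Psi_{k+1}\le\Psi_k-2\gamma_k\langle x_*-z_k,\ x_*-v_k-\xi\rangle+\frac{1+q}{1-q}\gamma_k^2\,\Gamma .
\end{equation}

\emph{Step 4: combining the bounds.} Let $\Phi_k=k^2\|x_k-x_*\|^2+(1-q)^{-2}\Psi_k$. Add $(k+1)^2$ times \eqref{eq:descent} to $(1-q)^{-2}$ times \eqref{eq:psi}. The terms in $\Gamma$ cancel, because
\[
\frac{1+q}{(1-q)^3}\gamma_k^2=(1-q^2)(k+1)^2 .
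\]
Write $a=(k+1)(x_*-z_k)$ and $a'=x_*-v_k-\xi$. Line 2 gives $a-a'=k(x_*-x_k)+\xi$. Therefore
\[
\E_k\Phi_{k+1}\le\|a\|^2-2\langle a,a'\rangle+\frac{\Psi_k}{(1-q)^2}
\le\|k(x_*-x_k)+\xi\|^2+\frac{\Psi_k}{(1-q)^2}\le\big(\sqrt{\Phi_k}+\|\xi\|\big)^2 .
\]
Minkowski's inequality yields $\sqrt{\E\Phi_{k+1}}\le\sqrt{\E\Phi_k}+\|\xi\|$. Since $\Phi_0=U/(1-q)^2$, we get $\sqrt{\E\Phi_k}\le k\|\xi\|+\sqrt U/(1-q)$. The claim follows from $\Phi_k\ge k^2\|x_k-x_*\|^2$.
\end{proof}

\begin{lem}[Matrix Chernoff bound, {\cite[Theorem 1.1 and Remark 5.3]{Tropp}}]\label{lem:chernoff}
Let $\bY_1,\dots,\bY_N$ be independent symmetric matrices of order at most $n$, with $0\preceq\bY_j\preceq R\bI$. Let $\sigma=\lambda_{\min}(\sum_j\E\bY_j)$. For $t\in[0,1]$,
\[
\mathbb P\Big(\lambda_{\min}\Big(\sum_j\bY_j\Big)\le(1-t)\sigma\Big)\le n\exp\Big(-\frac{t^2\sigma}{2R}\Big).
\]
\end{lem}

\section{Proofs of Main Results}
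\subsection{Proof of Theorem~\ref{thm:epoch}}\label{app:epoch}
Condition on the sequence of sketches. Lemma~\ref{lem:pot} with $\xi=x_*-x_0$ and all $u_i=0$ gives the bound by $1$.

For the other bound, take $\xi=0$ and the vectors $u_i$ of Lemma~\ref{lem:rep} for $h=x_*-x_0$. They depend only on the sketches, and $U<\infty$ almost surely. Apply Lemma~\ref{lem:pot}, square, and average over the sketches:
\[
\E\|x_k-x_*\|^2\le\frac{\E U}{(1-q)^2k^2}
\le\frac{16\nu\|x_0-x_*\|_{\bV^\dagger}^2}{(1-q)^2k^2}
\le\frac{16\nu\|x_0-x_*\|^2}{\mu(1-q)^2k^2}.
\]

For any integer $j\ge0$, the expected number of distinct indices is at most $j+K\,\mathbb P(i_0>j)\le j+Ke^{-\alpha j}$. Take $j=\lceil\alpha^{-1}\log(1+\alpha K)\rceil$. Then $Ke^{-\alpha j}\le1/\alpha=4\nu$, which gives the stated count.\qed

\subsection{Proof of Theorem~\ref{thm:pool}}\label{app:pool}
We regard all matrices as operators on $\cR$, where $\bV$ is invertible. Let $\bX=\bV^{-1/2}\bQ\bV^{-1/2}$. Then $\E\bX=\bI$ and $\E[\bX^2]\preceq\nu\bI$.

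Let $\bY$ be obtained from $\bX$ by replacing each eigenvalue $t$ by $\min\{t,\nu\}$. Since $t-\min\{t,\nu\}\le t^2/(4\nu)$ for $t\ge0$, we have
\[
0\preceq\bY\preceq\bX,\qquad\bY\preceq\nu\bI,\qquad
\E\bY\succeq\E\bX-\frac{\E[\bX^2]}{4\nu}\succeq\frac34\bI .
\]
Apply Lemma~\ref{lem:chernoff} to the pool with $R=\nu$, $t=1/3$ and $\sigma\ge3N/4$. With probability at least $1-ne^{-N/(24\nu)}\ge1-\beta$, the pool average of $\bY$ is at least $\bI/2$.

On this event, assign to each sketch the matrix $\hat\bQ=\bV^{1/2}\bY\bV^{1/2}$. Then $0\preceq\hat\bQ\preceq\bQ\preceq\bP$. The pool average $\hat\bV$ of $\hat\bQ$ satisfies $\hat\bV\succeq\bV/2$, so its range is $\cR$ and $\lambda_{\min}^+(\hat\bV)\ge\mu/2$. Moreover $\hat\bQ\preceq\nu\bV\preceq2\nu\hat\bV$. Lemma~\ref{lem:order} gives $\hat\bQ\hat\bV^\dagger\hat\bQ\preceq2\nu\hat\bQ$, and averaging over the pool finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:fresh}}\label{app:fresh}
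\emph{The instance.} Fix an even integer $J\ge\mu^{-2}$. Take a Euclidean space with orthonormal basis $\{e_l,f_l\}$, where $l$ ranges over $\{0\}\cup([J]\times[s])$. Set $\bA=\bB=\bI$, $x_0=0$ and $b=x_*=f_0$. For $j\in[J]$, let $\bS_j$ have the following orthonormal columns:
\begin{itemize}
\item both $e_l$ and $f_l$, for each $l\in\{j\}\times[s]$;
\item $a_{jl}:=\sqrt{1-\mu}\,e_l+(-1)^j\sqrt\mu\,f_l$, for every other $l$.
\end{itemize}
Let $\cD$ be uniform on these $J$ sketches. Then $\bM_j=\bI$ and $\bP_j=\bS_j\bS_j^\top$.

Every $\bP_j$ is block diagonal with respect to the planes $\Span\{e_l,f_l\}$. Fix one plane. On it, $\bP_j=a_{jl}a_{jl}^\top$, except for at most one $j$, for which $\bP_j=\bI$. Since $J$ is even, $\bW\succeq\mathrm{diag}(1-\mu,\mu)$ on this plane, with equality if $l=0$. Hence $\lambda_{\min}(\bW)=\mu$ and exactness holds.

It also follows that $a_{jl}^\top\bW^{-1}a_{jl}\le2$. So on this plane $\bP_j\bW^{-1}\bP_j\preceq2\bP_j$ for the non-exceptional $j$. For the exceptional $j$, the product equals $\bW^{-1}\preceq\mu^{-2}\bW$. Thus
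\[
\E[\bP\bW^{-1}\bP]\preceq\Big(2+\frac1{J\mu^2}\Big)\bW\preceq3\bW .
\]

\emph{The solver.} Let $\cN_j=\Span\{f_l:l\in\{j\}\times[s]\}\subseteq\Range(\bS_j)$, and let $\Pi_j$ be the orthogonal projector onto $\cN_j$. Consider the $t$-th call with sketch $\bS_j$, where $t\le s$, and let $d$ be its right hand side. The exact direction is $u=\bS_jd$.

Let $h_1,\dots,h_{t-1}$ be the earlier directions for this sketch. Since $\dim\cN_j=s$, there is a unit vector $\phi_t\in\cN_j$ orthogonal to all of them. Choose one by a fixed rule, with its sign such that $\langle\phi_t,u\rangle\ge0$. The solver returns $d+q\|d\|\bS_j^\top\phi_t$, so that
\[
h_t=u+q\|u\|\phi_t .
\]
Any later calls with $\bS_j$ are answered exactly. Assumption~\ref{as:solver} holds.

\emph{The errors cannot be cancelled.} We have $\langle h_t,\phi_t\rangle\ge q\|u\|$, and the part of $h_t$ orthogonal to $\phi_t$ has norm at most $\|u\|$. Hence $\|h_t\|\le\chi\langle h_t,\phi_t\rangle$ with $\chi=\sqrt2/q$. We claim that for $0\le t\le s$,
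\begin{equation}\label{eq:noise}
\|h\|\le C_t\|\Pi_jh\|\quad\text{for all }h\in\Span\{h_1,\dots,h_t\},\qquad C_t:=(1+\chi)^t-1 .
\end{equation}
This is trivial for $t=0$. For the inductive step, write $h=h'+ch_t$ with $h'\in\Span\{h_1,\dots,h_{t-1}\}$. Since $\phi_t\perp h'$ and $\phi_t\in\cN_j$,
\[
\|ch_t\|\le\chi|\langle h,\phi_t\rangle|\le\chi\|\Pi_jh\| .
\]
It follows that $\|\Pi_jh'\|\le(1+\chi)\|\Pi_jh\|$. Therefore $\|h\|\le\big(C_{t-1}(1+\chi)+\chi\big)\|\Pi_jh\|$, which is \eqref{eq:noise}. Since $(1+\sqrt2)^2<6$, we also have
\begin{equation}\label{eq:Cs}
C_s^2+1\le(1+\chi)^{2s}\le(6/q^2)^s .
\end{equation}

\emph{The error of the output.} We may assume that $(6/q^2)^s\mu k<1$, since otherwise there is nothing to prove. Let $j_1,\dots,j_k$ be the labels of the sketches drawn. They are distinct except with probability at most $k^2/(2J)\le(\mu k)^2\le\mu k$.

Suppose that they are distinct. Write $x_k=\sum_{t=1}^k\bar h_t$, where $\bar h_t$ is a combination of the directions from iteration $t$. Let $\bF$ be the orthogonal projector onto the span of all the $f_l$. The form of the columns of $\bS_{j_t}$ gives
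\[
\bF\bar h_t=\Pi_{j_t}\bar h_t+\zeta_t\qquad\text{with}\qquad\|\zeta_t\|\le\sqrt\mu\,\|\bar h_t\| .
\]
Put $w=\sum_t\Pi_{j_t}\bar h_t$ and $\zeta=\sum_t\zeta_t$. The summands of $w$ are orthogonal to each other and to $f_0$. By \eqref{eq:noise} and the Cauchy--Schwarz inequality,
\[
\|\zeta\|\le\sqrt\mu\,C_s\sum_t\|\Pi_{j_t}\bar h_t\|\le\tau\|w\|,\qquad\tau:=C_s\sqrt{\mu k}<1 .
\]
Consequently
\[
\|x_k-x_*\|\ge\|\bF(x_k-x_*)\|=\|w+\zeta-f_0\|\ge\sqrt{1+\|w\|^2}-\tau\|w\|\ge\sqrt{1-\tau^2}.
\]
The last step is Cauchy--Schwarz for the vectors $(\sqrt{1-\tau^2},\tau)$ and $(1,\|w\|)$. Taking expectations,
\[
\E\|x_k-x_*\|^2\ge(1-\mu k)(1-C_s^2\mu k)\ge1-(C_s^2+1)\mu k .
\]
The theorem follows from \eqref{eq:Cs} and $\|x_0-x_*\|=1$.\qed

\subsection{Proof of Theorem~\ref{thm:span}}\label{app:span}
\emph{The instance.} Let $\ell=\lfloor\nu/2\rfloor\ge\nu/4$ and $\rho=1-2\sqrt{\mu\ell}\in[1/2,1)$. Let $\bC\in\R^{2N\times2N}$ have rows $a_1=e_1$ and $a_j=e_j-\rho e_{j-1}$ for $j\ge2$, where the $e_j$ are the coordinate vectors. Its smallest singular value is at least $1-\rho$.

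Let $\bA$ be block diagonal with $\ell$ copies of $\bC$. Set $b=(e_1,\dots,e_1)$, $\bB=\bI$ and $x_0=0$. In each copy the solution is $(1,\rho,\dots,\rho^{2N-1})$. A sketch selects one copy and either all its odd rows or all its even rows. Let $\cD$ be uniform on these $2\ell$ sketches.

Rows of equal parity are orthogonal and have squared norm at most $2$. Hence each $\bM$ is diagonal, and
\[
\bW\succeq\frac{\bA^\top\bA}{4\ell}\succeq\frac{(1-\rho)^2}{4\ell}\bI=\mu\bI .
\]
Also $\bP\preceq2\ell\,\bW$ for every sketch. Lemma~\ref{lem:order} then gives $\E[\bP\bW^{-1}\bP]\preceq2\ell\,\bW\preceq\nu\bW$.

\emph{The solver.} Independently in each call, the solver succeeds with probability $1-q^2$ and returns the exact solution. Otherwise it returns zero. Assumption~\ref{as:solver} holds with equality.

\emph{The error of the output.} We claim that after $j$ successful calls on a copy, all directions in that copy lie in $\Span\{e_1,\dots,e_j\}$. This holds for $j=0$. If it holds for $j$, then within that copy $b$ and all vectors $\bA h_t$ are supported on the first $j+1$ rows. Since $\bM$ is diagonal, the next direction is a combination of $a_1,\dots,a_{j+1}$. This proves the claim.

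A copy with $j\le N$ successes therefore has relative squared error at least
\[
\frac{\rho^{2j}-\rho^{4N}}{1-\rho^{4N}}\ge\rho^{2j}\,\frac{1-\rho^{2N}}{1-\rho^{4N}}\ge\frac12\rho^{2j}.
\]
The expected total number of successes is $(1-q^2)N$. Apply Jensen's inequality to $j\mapsto\rho^{2j}$, over both the copies and the randomness:
\[
\frac{\E\|x-x_*\|^2}{\|x_0-x_*\|^2}\ge\frac12\rho^{2(1-q^2)N/\ell}.
\]
For $\rho\in[1/2,1)$ we have $\log(1/\rho)\le\frac32(1-\rho)=3\sqrt{\mu\ell}$. Together with $\ell\ge\nu/4$, this gives the stated bound.

For the last assertion, let each inner step jump to the exact solution with probability $1-\theta$ and stay in place otherwise. This inner method satisfies \eqref{eq:inner} with equality. In $N$ inner steps there are at most $N$ successful calls, and at most $(1-\theta)N$ in expectation. The same argument applies.\qed

\end{document}
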